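# Averaged Iterate is No Faster than Last Iterate in Gradient Norm: Tight Bounds for Restarted Extragradient

Claude

*Autonomous unpublished manuscript*

**Abstract.** Golowich, Pattathil, Daskalakis and Ozdaglar showed that the last iterate of the extragradient (EG) algorithm converges at rate $\Theta(1/\sqrt T)$ on smooth convex-concave problems, while the averaged iterate has primal-dual gap $O(1/T)$. We determine how much averaging can improve their other measure of quality, the gradient norm. By itself it gives no improvement: no point computed from an EG trajectory beats $1/\sqrt T$ in the worst case. If EG may be restarted $r$ times, the optimal rate is $\Theta(T^{-1+2^{-(r+1)}})$, with constants independent of $r$. The lower bound allows arbitrary restart points, arbitrary output, and a broad class of methods with bounded steps in place of EG. The upper bound restarts unmodified EG from averages of its iterates. Thus $\log_2\log_2T\pm O(1)$ restarts are necessary and sufficient for the optimal rate $O(1/T)$.

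## 1 Introduction

We consider the problem
$$\min_{x}\max_{y}\ f(x,y),\tag{1}$$
where $x$ and $y$ range over Euclidean spaces and $f$ is smooth and convex-concave. Its solutions are the zeros of $F=(\nabla_xf,-\nabla_yf)$. An approximate solution is usually judged by its primal-dual gap or by its gradient norm $\|F\|$.

The standard method for (1) is the extragradient (EG) algorithm (Korpelevich, 1976). Golowich et al. (2020a) proved that its last iterate converges at rate $\Theta(1/\sqrt T)$ in both measures. The averaged iterate has gap $O(1/T)$ (Nemirovski, 2004), so averaging improves the gap quadratically.

The hard instances of Golowich et al. are bilinear, and on them the averaged iterate also has gradient norm $O(1/T)$. This suggests that their lower bound can be escaped in both measures by reporting a better point. We show that for the gradient norm it cannot. Averaging helps only if the algorithm is restarted from the average, and we determine what each restart is worth.

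**Theorem 1 (Rate for restarted EG; informal version of Theorem 10).** *With $T$ steps in total and at most $r$ restarts from averages of its iterates, constant-step EG reaches a last iterate with gradient norm $O(T^{-1+2^{-(r+1)}})$.*

**Theorem 2 (Lower bound for $r$ restarts; informal version of Theorem 5).** *For $r\le\log_2\log_2T-O(1)$, no choice of restart points, bounded step sizes and output improves this rate by more than an absolute constant. This remains true when EG is replaced by any method that takes bounded steps along recently computed gradients.*

The optimal rates are therefore as follows.

| Restarts | $0$ | $1$ | $2$ | $3$ | $\log_2\log_2T$ |
|---|---|---|---|---|---|
| Gradient norm | $T^{-1/2}$ | $T^{-3/4}$ | $T^{-7/8}$ | $T^{-15/16}$ | $T^{-1}$ |

The choice of average matters. One restart from the average of the whole run gives $T^{-3/4}$, but repeating this any fixed number of times gives no better exponent (Proposition 11). The optimal scheme averages over a block of the run, selected by a computable test.

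### 1.1 Related work

**Upper bounds on the gradient norm.** Gorbunov et al. (2022) and Cai et al. (2022) removed the second-order smoothness assumption from the last-iterate bound of Golowich et al. (2020a). The rate $O(1/T)$ is attained by anchored methods, which pull toward the initial point at every step (Yoon and Ryu, 2021; see also Diakonikolas, 2020). Theorem 1 attains it while intervening in EG only $\log_2\log_2T$ times. On bilinear problems, long steps also accelerate gradient descent-ascent (Shugart and Altschuler, 2025) and EG (Wu et al., 2026).

Restarting saddle point methods from an average gives linear convergence under error bounds (Hinder and Lubin, 2020; Applegate et al., 2023). We assume no error bound. Our one-restart scheme is analogous to the two-phase method of Nesterov (2012) for minimization.

**Lower bounds.** Deterministic first-order methods cannot beat $\Omega(1/T)$ (Nemirovsky, 1992; Yoon and Ryu, 2021). Golowich et al. (2020a) proved $\Omega(1/\sqrt T)$ for stationary one-step methods, and for EG with varying step sizes in $(0,1/L)$. Golowich et al. (2020b) treated stationary methods with memory. These last-iterate bounds use affine operators, on which averaged EG has gradient norm $O(1/T)$. A bound for arbitrary outputs therefore needs nonlinear instances. In convex minimization, Luner and Grimmer (2024) showed that averaging does not help gradient descent.

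We know of no earlier lower bound for (1) in terms of the number of restarts. Our construction combines the slow rotation of Golowich et al. (2020a) with the familiar device of revealing one coordinate at a time (see Carmon et al., 2020). Here a coordinate is revealed per run, rather than per query. Similar exponents and a $\log\log T$ threshold occur for batched bandits (Perchet et al., 2016; Gao et al., 2019).

**Outline.** Section 2 fixes notation. Section 3 proves the lower bound and Section 4 the upper bound. Supporting proofs are in the appendices.

## 2 Preliminaries

**Notation.** We use the Euclidean norm and the induced operator norms. We write $z=(x,y)$, and $C$ denotes an absolute constant that may change between occurrences. Throughout, $r\ge0$ is an integer and
$$\alpha:=2^{-(r+1)}.$$

If $f$ is convex-concave, then $F$ is *monotone*: $\langle F(z)-F(z'),z-z'\rangle\ge0$. If $f$ is strongly convex-strongly concave, then $F$ is strongly monotone and hence injective.

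Let $\mathcal F_{L,D}$ be the class of convex-concave $f$ for which $F$ is $L$-Lipschitz and has a zero of norm at most $D$. Let $\mathcal F^{(2)}_{L,D}$ be the subclass in which the Jacobian of $F$ is $(L/D)$-Lipschitz. Its members satisfy both smoothness assumptions of Golowich et al. (2020a).

EG with step size $\eta$ generates iterates $z^t$ and midpoints $w^t$ by
$$w^t=z^t-\eta F(z^t),\qquad z^{t+1}=z^t-\eta F(w^t).$$

**Rotations.** Identify $(x,y)\in\mathbb R^2$ with $u=x+\mathrm iy$. The function $\nu xy+\frac\mu2(x^2-y^2)+\sigma x$ then has operator $u\mapsto\lambda u+\sigma$, where $\lambda=\mu-\mathrm i\nu$.

**Scaling.** For $a>0$, the function $(a^2/\eta)f(z/a)$ has operator $(a/\eta)F(z/a)$. Steps of size $\eta$ on it correspond to steps of size $1$ on $f$.

## 3 Lower bound for algorithms with $r$ restarts

We first specify what an algorithm may do between restarts.

**Definition 3 (Run).** A *run* of length $N$ with *step bound* $\eta$ consists of iterates $z^0,\dots,z^N$ and finite sets of query points $W_0,\dots,W_{N-1}$, with $W_{-1}=\emptyset$. Every $w\in W_t\cup\{z^{t+1}\}$ must have the form
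$$w=z^t-\sum_{w'\in W_{t-1}\cup W_t}c_{w,w'}F(w'),\qquad\sum_{w'}|c_{w,w'}|\le\eta.\tag{2}$$
The coefficients are real, and only points already queried may appear in the sum.

EG with step sizes in $[-\eta,\eta]$ is an example. So are optimistic gradient descent-ascent with step size $\eta/3$ and the $k$-extrapolation methods with step size $\eta$, for every $k$.

**Definition 4 ($r$-restart algorithm).** An *$r$-restart algorithm* with budget $T$ and step bound $\eta$ performs runs $0,\dots,r$, of lengths $T_0+\dots+T_r\le T$, and outputs a point $\hat z$. The starting points, coefficients and output are arbitrary functions of the answers received so far and, for a randomized algorithm, of a random seed. A deterministic algorithm may also choose the lengths adaptively. A randomized one fixes them in advance.

### 3.1 $r$-restart lower bound

**Theorem 5.** *There are absolute constants $C_0,c>0$ such that the following holds. Let $L,D>0$, $\eta\ge1/L$ and $T^\alpha\ge C_0$. Consider any $r$-restart algorithm with budget $T$ and step bound $\eta$.*

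1. *There is a $C^\infty$ function $f\in\mathcal F_{L,D}$ on $\mathbb R^{r+2}\times\mathbb R^{r+2}$ for which, with probability at least $1/2$,*
$$\|F(\hat z)\|\ge\frac{cD}{\eta\,T^{1-\alpha}}.$$
2. *If $\hat z$ is always an iterate or query point of some run, then $f$ can be taken in $\mathcal F^{(2)}_{L,D}$.*

Steps smaller than $1/L$ are covered by taking $\eta=1/L$. For this $\eta$, a guarantee of $O(LD/T)$ forces $T^\alpha=O(1)$, that is, $r\ge\log_2\log_2T-O(1)$. When $T^\alpha<C_0$, the stated rate is of order $LD/T$, and for deterministic restarted EG it follows from the general lower bound of Yoon and Ryu (2021).

A randomized algorithm with adaptive lengths can be padded with null steps until every run has length $T$. The theorem then applies at the cost of a factor of at most $r+1$.

Our class is incomparable with the stationary class of Golowich et al. (2020a). They allow coefficients of any size. We bound the coefficients, but allow adaptivity, randomization, any number of queries per step and any output.

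For EG without restarts, the bound holds for arbitrary outputs even under second-order smoothness. The following is proved in Appendix A.3.

**Proposition 6.** *There is an absolute $c>0$ such that for all $L,D>0$ and $T\ge1$ there are $f_+,f_-\in\mathcal F^{(2)}_{L,D}$ on $\mathbb R^2\times\mathbb R$ with these two properties:*

- *For any step sizes in $[0,1/L]$, the first $T$ steps of EG from the origin produce the same points and gradients on both functions.*
- *Every point $z$ satisfies $\max_\pm\|F_\pm(z)\|\ge cLD/\sqrt T$.*

### 3.2 Proof of Theorem 5

We work with $\eta=1$ and aim for gradient norm $1$. The instance has levels $j=0,\dots,r+1$. Level $j$ is a rotation of frequency $\nu_j$ about a hidden center. A run can learn this center by circling it, but cannot approach it. The next center affects $f$ only near the centers of all earlier levels, so each level costs a restart.

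Hiding level $j+1$ in this way creates curvature of the wrong sign, of order $\nu_j^2/\nu_{j+1}$. We offset it with strong convexity and concavity of order $1/T$, which is too weak to pull a run inward. This leads to $T\nu_{j+1}\approx(T\nu_j)^2$. Starting from $\nu_{r+1}\approx1$, we get $\nu_0\approx T^{\alpha-1}$.

**A convex switch.** Fix a $C^\infty$ convex function $\rho$ with $\rho=0$ on $(-\infty,0]$ and $\rho'=1$ on $[1,\infty)$. Let $k(\xi)=\sqrt{1+\xi^2}$, and for $|s|\le1$ define
$$P_s(\xi,b)=k(\xi)+\rho\big(s\xi+b-k(\xi)\big).$$

**Lemma 7.** *The function $P_s$ is convex, and its derivatives of orders $1,2,3$ are bounded by an absolute constant. Moreover, $P_s(\xi,0)=k(\xi)$ for all $\xi$, and $\partial_\xi P_s(\xi,6)=s$ for $|\xi|\le2.4$.*

*Proof.* Put $\ell=s\xi+b-k(\xi)$. The Hessian is
$$\rho''(\ell)\,\nabla\ell\,\nabla\ell^\top+(1-\rho'(\ell))\,k''(\xi)\operatorname{diag}(1,0)\succeq0.$$
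The derivatives of $k$ and $\rho$ of orders $1,2,3$ are bounded. If $b=0$, then $\ell\le0$. If $b=6$ and $|\xi|\le2.4$, then $\ell\ge6-2.4-2.6=1$. ∎

**Parameters.** We will choose a large absolute constant $C_1$ and then a small absolute constant $c_0$. Let $C_0=\max\{2^{12},C_1\}$, and set
$$\theta=T^\alpha,\quad\omega=\frac{c_0}T,\quad\mu=C_1\omega,\quad\nu_j=\frac{\omega\,\theta^{2^j}}{32^{j}},\quad S_j=2^{j+3},\quad\kappa_j=\frac{\nu_j}{S_j}.$$
Since $\theta\ge C_0$ and $\theta^{2^r}=\sqrt T$, for $0\le j\le r$ we have
$$\mu\le\nu_0,\qquad\frac{\nu_{j+1}}{\nu_j}\ge S_jS_{j+1},\qquad\nu_j\le\frac{c_0}{32^j\sqrt T},\qquad\nu_{r+1}\le c_0.\tag{3}$$

Level $j$ has coordinate $u_j=x_j+\mathrm iy_j$ and a hidden parameter $\sigma_j\in[-S_j,S_j]$. With $\lambda_j=\mu-\mathrm i\nu_j$, define
$$v_j(z)=\lambda_ju_j+\sigma_j,\qquad V_j=(v_0,\dots,v_j),\qquad e_j=\|V_j\|.$$
Thus $e_j$ measures the distance to the centers of levels $0,\dots,j$. Define radii by $R_0=2$ and, for $0\le j\le r$,
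$$\gamma_j=\tfrac14\big(T_j/T+2^{-j}\big),\qquad a_j=R_j-\gamma_j,\qquad R_{j+1}=a_j-1/S_j.$$
Since $\sum\gamma_j<3/4$ and $\sum1/S_j<1/4$, we have $2=R_0>a_0>R_1>\dots>R_{r+1}>1$.

**The instance.** For $0\le j\le r$, let
$$b_j=6\rho'\big(S_j(a_j-e_j)\big).$$
This smooth function equals $0$ where $e_j\ge a_j$ and equals $6$ where $e_j\le R_{j+1}$. Define
$$f=\sum_{j=0}^{r+1}\Big(\nu_jx_jy_j+\frac\mu2(x_j^2-y_j^2)\Big)+\sigma_0x_0+\sum_{j=1}^{r+1}H_j,\qquad H_j=\frac{S_j}{\kappa_j}\,P_{\sigma_j/S_j}(\kappa_jx_j,\,b_{j-1}).$$

Let $f^{[j]}$ be obtained from $f$ by replacing $b_i$ with $0$ for all $i\ge j$, so that $f^{[r+1]}=f$. By Lemma 7, $f^{[j]}$ involves only the parameters $\sigma_0,\dots,\sigma_j$ and $T_0,\dots,T_{j-1}$. Let $F^{[j]}$ be its operator, and let $G_j$ consist of the components of $F^{[j]}$ in levels $0,\dots,j$.

The next two lemmas are proved in Appendices A.1 and A.2.

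**Lemma 8.** *For suitable absolute constants $C_1,C_2$ and all sufficiently small $c_0$:*

(a) *Each $f^{[j]}$ is strongly convex-strongly concave and lies in $\mathcal F_{1,D_0}$, where $D_0=16T^{1-\alpha}/c_0$. Also $\|\nabla^3H_j\|\le C\nu_j^2$.*

(b) *If $j\le r$ and $e_j(z)\ge a_j$, then $F^{[j]}(z)=F^{[j+1]}(z)=\dots=F^{[r+1]}(z)$.*

(c) *If $e_j(z)\le R_j$, then $G_j(z)=V_j(z)$. For every $z$, $\|G_j(z)\|\le C_22^je_j(z)$.*

**Lemma 9.** *Let $c_0$ be sufficiently small and $j\le r$. Consider a run on $F^{[j]}$ with length $T_j$, step bound $1$ and $e_j(z^0)\ge2$. All its iterates and query points satisfy $e_j\ge a_j$.*

*Proof (of Theorem 5).* Let $\zeta_0$ be the first starting point. For $1\le j\le r$, let $\zeta_j$ be the starting point of run $j$ when all queries are answered by $F^{[j-1]}$. Let $\zeta_{r+1}$ be the output when they are answered by $F^{[r]}$. We arrange that
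$$|v_j(\zeta_j)|\ge2\qquad\text{for }j=0,\dots,r+1.\tag{4}$$

For a randomized algorithm, draw the $\sigma_j$ independently and uniformly from $[-S_j,S_j]$. Since $\zeta_j$ is independent of $\sigma_j$, the $j$th inequality fails with probability at most $2/S_j$. These probabilities sum to less than $1/2$. Hence some fixed choice of the $\sigma_j$ satisfies (4) with probability at least $1/2$ over the seed.

For a deterministic algorithm, choose the parameters in the order $\sigma_0,T_0,\sigma_1,T_1,\dots$. Take $\sigma_j\in\{-2,2\}$ so that the $j$th inequality holds, and let $T_j$ be the length of run $j$ on $F^{[j]}$. At each stage, the induction below shows that $T_0,\dots,T_j$ come from a single execution, so their sum is at most $T$.

Assume (4). We claim that the executions on $F^{[j]},\dots,F^{[r+1]}$ coincide through run $j$, for each $j\le r$. By the claim for $j-1$, or trivially if $j=0$, they all start run $j$ at $\zeta_j$. By (4), $e_j(\zeta_j)\ge2$. By Lemma 9, the run on $F^{[j]}$ stays in $\{e_j\ge a_j\}$, where the operators agree by Lemma 8(b). This proves the claim.

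The output on $F$ is therefore $\zeta_{r+1}$, and $e_{r+1}(\hat z)\ge2$. By Lemma 8(c), $F$ agrees with the affine bijection $V_{r+1}$ on $\{e_{r+1}\le1\}$, so it maps this set onto the closed unit ball. Since $F$ is injective, $\|F(\hat z)\|>1$. Scaling with $a=D/D_0$ gives a Lipschitz constant of at most $1/\eta\le L$, and proves item 1 with $c=c_0/16$.

For item 2, delete the term $H_{r+1}$ from $f^{[0]},\dots,f^{[r]}$, and use the last of these as the instance. The proofs of the lemmas and of the claim are unchanged. Every point of run $j$ satisfies $e_r\ge e_j\ge a_j>1$. The injectivity argument, applied to $G_r$ on levels $0,\dots,r$, gives gradient norm greater than $1$ at each such point.

For small $c_0$, the third derivative of this instance has norm at most $C\sum_{j\le r}\nu_j^2\le Cc_0^2/T\le1/D_0$. After scaling, this bound becomes $1/(\eta D)\le L/D$. ∎

## 4 Upper bound for restarted extragradient

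For integers $1\le m\le N$, define the point $\operatorname{Avg}(z,N,m)$ as follows. Run EG from $z$ for $N$ steps, and cut the time indices into $\lfloor N/m\rfloor$ consecutive blocks of length $m$, discarding any remainder. For each block $I$, compute
$$\bar w_I=\frac1m\sum_{t\in I}w^t,\qquad\bar h_I=\frac1m\sum_{t\in I}F(w^t),\qquad\mathcal E_I=\frac1m\sum_{t\in I}\langle F(w^t),w^t\rangle-\langle\bar h_I,\bar w_I\rangle.$$
Return $\bar w_I$ for a block minimizing $\mathcal E_I$. This needs no extra gradients and stores $O(1)$ vectors. The triple $(\bar w_I,\bar h_I,\mathcal E_I)$ is the ergodic certificate of Monteiro and Svaiter (2010).

Given $T$ and $r$, set
$$s_j=2^{-22-4j}\,T^{1-2^j\alpha},\qquad N_j=\lfloor2^{-j-2}T\rfloor,\qquad m_j=\lceil20\cdot2^js_j\rceil.$$
Let $J$ be the least $j\ge0$ with $s_j\le\sqrt T$. Then $J\le r$. **Restarted EG** proceeds as follows.

1. Set $\zeta_0=0$.
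2. For $j=0,\dots,J-1$, set $\zeta_{j+1}=\operatorname{Avg}(\zeta_j,N_j,m_j)$.
3. Run EG from $\zeta_J$ for $\lceil T/2\rceil$ steps, and output the last iterate $\hat z$.

It takes at most $T$ steps and does not need to know $D$. We have not optimized the constants.

**Theorem 10.** *Let $F$ be monotone and $L$-Lipschitz, with a zero of norm at most $D$, and let $0<\eta\le1/(2L)$. For all $T\ge1$ and $r\ge0$, restarted EG satisfies*
$$\|F(\hat z)\|\le\frac{2^{25}D}{\eta\,T^{1-\alpha}}.$$

For $r\ge\log_2\log_2T-1$ we have $T^\alpha\le2$, so the bound is $O(D/(\eta T))$.

### 4.1 Restarting from the full average

A simpler scheme performs $r+1$ runs of length $N$, starting each new run at the average of all midpoints of the previous one. It has the optimal rate for $r=1$ and then stalls. The following is proved in Appendix B.2.

**Proposition 11.** *Let $0<\eta\le1/(2L)$, and let $\hat z$ be the last iterate of this scheme, started at the origin.*

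1. *For $r=1$ and $F$ as in Theorem 10, $\|F(\hat z)\|\le85D/(\eta N^{3/4})$.*
2. *For each $r\ge1$ and all large $N$, some $f\in\mathcal F_{L,D}$ has $\|F(\hat z)\|\ge c\,(0.95)^rD/(\eta N^{3/4})$, where $c>0$ is absolute.*

### 4.2 Proof of Theorem 10

Replacing $F$ by $\eta F$, we assume that $\eta=1$ and that $F$ is $\frac12$-Lipschitz. Write $g_t=F(z^t)$ and $h_t=F(w^t)$.

Call a point $z$ *$(d,\epsilon)$-close* if some $p$ satisfies $\|z-p\|\le d$ and $\|F(p)\|\le\epsilon$. We show that a restart replaces $d$ by roughly $d^2/(\epsilon T)$ while barely increasing $\epsilon$. This is the same recursion as in the lower bound.

**Lemma 12.** *Every EG trajectory satisfies*
$$\|g_{t+1}\|^2\le\|g_t\|^2-\tfrac34\|h_t-g_t\|^2.\tag{5}$$
*Mark a second trajectory with tildes, and let $\Delta$ denote differences between the two. For every $N$,*
$$\|\Delta z^N\|^2+\sum_{t<N}\Big(\|\Delta g_t\|^2+2\langle\Delta h_t,\Delta w^t\rangle\Big)\le\|\Delta z^0\|^2+\tfrac43\big(\|g_0\|+\|\tilde g_0\|\big)^2.\tag{6}$$

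That $\|g_t\|$ is nonincreasing is due to Gorbunov et al. (2022); see also Cai et al. (2022). Appendix B.1 proves both inequalities. Every term on the left of (6) is nonnegative.

**Lemma 13.** *Let $z^0$ be $(d,\epsilon)$-close, with $\epsilon\le d$. For $N\ge1$ and $t,l\ge0$,*
$$\|g_N\|\le\epsilon+\frac{4d}{\sqrt N},\qquad\|z^{t+l}-z^t\|\le l\epsilon+8d.$$

*Proof.* Start the second trajectory at the witness $p$. By (5), $\|\tilde g_t\|\le\epsilon$ for all $t$. Also $\|g_0\|\le\epsilon+d/2\le3d/2$, so the right side of (6) is at most $10d^2$. Thus some $t<N$ has $\|\Delta g_t\|\le4d/\sqrt N$. The first bound follows from $\|g_N\|\le\|g_t\|$.

Monotonicity gives $\langle\tilde h_t-\tilde g_t,\tilde g_t\rangle\le0$, and hence $\|\tilde h_t\|^2\le\|\tilde g_t\|^2+\|\tilde h_t-\tilde g_t\|^2$. By (5) and Cauchy–Schwarz,
$$\|\tilde z^{t+l}-\tilde z^t\|\le\sqrt{l(l+4/3)}\,\epsilon\le(l+1)\epsilon.$$
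By (6), the two trajectories stay within distance $\sqrt{10}\,d$. The second bound follows because $2\sqrt{10}+1\le8$. ∎

**Lemma 14.** *Let $z^0$ be $(d,\epsilon)$-close, with $d>0$ and $\epsilon\le d$. For every $\delta>0$, the point $\operatorname{Avg}(z^0,N,m)$ is*
$$\Big(\frac{(m\epsilon+9d)^2}{N\delta},\ \ \epsilon+\frac{8d}m+\delta\Big)\text{-close}.$$

*Proof.* Put $Q=m\epsilon+9d$. We compare the trajectory with its own time shifts, a device from nonlinear ergodic theory (Baillon, 1975). For $1\le l<m$, apply (6) with $\tilde z^t=z^{t+l}$, extending the trajectory as needed. Lemma 13 and $\|g_l\|\le\|g_0\|\le3d/2$ give
$$\sum_{t\ge0}\langle h_{t+l}-h_t,\,w^{t+l}-w^t\rangle\le\tfrac12\big((m\epsilon+8d)^2+12d^2\big)\le\tfrac12Q^2.$$
On the other hand,
$$\mathcal E_I=\frac1{m^2}\sum_{t,t'\in I,\ t<t'}\langle h_{t'}-h_t,\,w^{t'}-w^t\rangle,$$
and every summand is nonnegative. Grouping the pairs by their lag gives $\sum_I\mathcal E_I\le Q^2/(2m)$.

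There are at least $N/(2m)$ blocks, so the selected block has $\mathcal E_I\le Q^2/N$. If it begins at time $t$, then $\bar h_I=(z^t-z^{t+m})/m$. By Lemma 13, $\|\bar h_I\|\le\epsilon+8d/m$.

We finish with the standard Brøndsted–Rockafellar argument for monotone operators (see Burachik et al., 1999). Let $\tau=Q^2/(N\delta^2)$. The map $p\mapsto p+\tau F(p)$ is onto by Minty's theorem, so some $p$ satisfies $p+\tau(F(p)-\bar h_I)=\bar w_I$. By monotonicity,
$$0\le\frac1m\sum_{t\in I}\langle F(p)-h_t,\,p-w^t\rangle=\mathcal E_I-\tau\|F(p)-\bar h_I\|^2.$$
Hence $\|F(p)-\bar h_I\|\le\delta$ and $\|p-\bar w_I\|\le\tau\delta=Q^2/(N\delta)$. ∎

*Proof (of Theorem 10).* Let $\epsilon=D/s_0=2^{22}D/T^{1-\alpha}$. We show by induction that, for $j\le J$,
$$\zeta_j\ \text{ is }\ \big(\epsilon s_j,\ (1-2^{-j})\epsilon\big)\text{-close}.$$
For $j=0$, the zero of $F$ is a witness.

Let $j<J$, so that $s_j>1$. Then $m_j\le21\cdot2^js_j\le2^{-j-3}T\le N_j$. Apply Lemma 14 with $d=\epsilon s_j$ and $\delta=2^{-j}\epsilon/20$. The second parameter grows by at most $9\delta\le2^{-j-1}\epsilon$. The first becomes at most
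$$\frac{(30\cdot2^js_j\epsilon)^2}{(2^{-j-3}T)(2^{-j}\epsilon/20)}\le\epsilon\,\frac{2^{18+4j}s_j^2}{T}=\epsilon s_{j+1}.$$
This completes the induction.

In particular, $\zeta_J$ is $(\epsilon\sqrt T,\epsilon)$-close. Lemma 13 gives $\|F(\hat z)\|\le(1+4\sqrt2)\epsilon\le8\epsilon$. ∎

## 5 Conclusion and Future Work

In gradient norm, the $1/\sqrt T$ barrier for EG applies to everything that can be computed from one trajectory. Each restart halves the distance from the best attainable exponent to $1$.

Two questions remain. First, for $r\ge1$ our bound for arbitrary outputs uses a last level with a large third derivative. We do not know whether post-processing the final run can improve the exponent on $\mathcal F^{(2)}_{L,D}$. Second, our upper bound is for unconstrained problems, and extending it would require an analogue of (6) for projected EG.

## Appendix A. Proofs for Section 3

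### A.1 Proof of Lemma 8

**(a)** By (3), the linear part of $V_j$ has norm at most $2\nu_j$. The derivatives of $b_j$ vanish unless $1\le e_j\le2$, and on this annulus the Euclidean norm has bounded derivatives. So, for $p=1,2,3$,
$$\|\nabla^pb_j\|\le C(S_j\nu_j)^p\le C\kappa_{j+1}^p,\tag{7}$$
where the last step uses (3). Lemma 7 and the chain rule give $\|\nabla^pH_j\|\le CS_j\kappa_j^{p-1}$. In particular,
$$\|\nabla H_j\|\le CS_j,\qquad\|\nabla^2H_j\|\le C\nu_j,\qquad\|\nabla^3H_j\|\le C\nu_j^2.\tag{8}$$
Hence $F$ has Lipschitz constant at most $C\sum_j\nu_j\le Cc_0\le1$.

Let $K$ be the Jacobian of $z\mapsto(\kappa_jx_j,b_{j-1})$. Then
$$\nabla^2H_j=\frac{S_j}{\kappa_j}\Big(K^\top(\nabla^2P)K+(\partial_bP)\nabla^2b_{j-1}\Big).\tag{9}$$
The first term in parentheses is positive semidefinite. Its $yy$ block is $(\partial_b^2P)\,\nabla_yb_{j-1}\nabla_yb_{j-1}^\top$. By the first bound in (7), the eigenvalues of both $-\nabla^2_{xx}H_j$ and $\nabla^2_{yy}H_j$ are at most
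$$C\,\frac{S_j^2S_{j-1}^2\nu_{j-1}^2}{\nu_j}=C\,2^{20-j}\omega.$$
The constant $C$ does not depend on $C_1$ or $c_0$. For $C_1$ large enough, these bounds sum to at most $\mu/2$. So $f$ is strongly convex-strongly concave.

All these estimates remain valid when some of the $b_i$ are replaced by $0$. By part (c), $F^{[j]}$ vanishes at the point with $u_i=-\sigma_i/\lambda_i$ for $i\le j$ and $u_i=0$ for $i>j$. By (3), its norm is at most $\sum_iS_i/\nu_i\le2S_0/\nu_0=D_0$.

**(b)** For $j\le i\le r$ we have $e_i\ge e_j\ge a_j\ge a_i$. Hence $b_i(z)=0$ and $\nabla b_i(z)=0$.

**(c)** Suppose $e_j(z)\le R_j$. For $i<j$ we have $e_i\le R_j\le R_{i+1}$, so $b_i(z)=6$ and $\nabla b_i(z)=0$. For $1\le i\le j$ we have $\nu_i|x_i|\le|\lambda_iu_i|\le S_i+2$, so $|\kappa_ix_i|\le2$.

By Lemma 7, $\nabla H_i(z)$ equals $\sigma_i$ in coordinate $x_i$ and vanishes in the other coordinates. The terms of $f^{[j]}$ with $i>j$ do not involve levels $0,\dots,j$. Thus $G_j(z)=V_j(z)$.

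At all other points, $e_j>1$, and (8) gives $\|G_j-V_j\|\le C\sum_{i\le j}S_i\le C2^j$. This proves the second assertion. ∎

### A.2 Proof of Lemma 9

We drop the index $j$ from $V,e,G,a,\gamma$. Let $\Lambda=\operatorname{diag}(\lambda_0,\dots,\lambda_j)$, so that $\|\Lambda\|\le2\nu_j$. Put $\beta=2^{j+1}C_2\nu_j$. By (3) and $\gamma\ge2^{-j-2}$, a small absolute $c_0$ ensures
$$\beta\le\frac\gamma{64},\qquad2\mu+32\nu_j\beta\le\frac1{16T}.\tag{10}$$
By (2), each $w\in W_t\cup\{z^{t+1}\}$ satisfies
$$V(w)=V(z^t)-\Lambda\sum_{w'}c_{w,w'}G(w').\tag{11}$$

**Each step is short.** We first show that
$$\|V(w)-V(z^t)\|\le8\beta\,e(z^t)\qquad\text{for all }w\in W_{t-1}\cup W_t\cup\{z^{t+1}\}.\tag{12}$$
Let $M_t$ be the maximum of $e$ on $W_{t-1}\cup W_t$, or $0$ if this set is empty. By (11) and Lemma 8(c), the left side of (12) is at most $\beta M_t$ for $w\in W_t\cup\{z^{t+1}\}$.

We prove (12) together with $M_t\le2e(z^t)$ by induction. For $t\ge1$, the induction hypothesis gives $e(z^t)\ge(1-2\beta)e(z^{t-1})\ge e(z^{t-1})/2$. So every $w\in W_{t-1}$ satisfies
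$$\|V(w)-V(z^t)\|\le2\beta M_{t-1}\le8\beta\,e(z^t).$$
For $t=0$ there is no such $w$. In both cases, $M_t\le e(z^t)+\max\{8\beta e(z^t),\beta M_t\}$. This gives $M_t\le2e(z^t)$, and then (12).

**The annulus $a\le e\le a+\gamma$ is crossed slowly.** We show by induction that
$$e(z^t)\ge a+\frac\gamma2-\frac t{16T}.$$
This holds at $t=0$, since $a+\gamma=R_j\le2$.

If $e(z^t)\ge a+3\gamma/4$, then (12) and (10) give
$$e(z^{t+1})\ge(1-8\beta)(a+3\gamma/4)\ge a+3\gamma/4-16\beta\ge a+\gamma/2.$$

Otherwise, every $w'\in W_{t-1}\cup W_t$ has $\|V(w')-V(z^t)\|\le16\beta$. Hence $e(w')\le R_j$, and $G(w')=V(w')$ by Lemma 8(c). Let $\bar c\in[-1,1]$ be the sum of the coefficients defining $z^{t+1}$. By (11),
$$\|V(z^{t+1})-(I-\bar c\Lambda)V(z^t)\|\le32\nu_j\beta.$$
For each $i$ we have $|1-\bar c\lambda_i|\ge\operatorname{Re}(1-\bar c\lambda_i)\ge1-\mu$. Therefore $e(z^{t+1})\ge e(z^t)-2\mu-32\nu_j\beta$, and (10) completes the induction.

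Since $T_j/(16T)\le\gamma/4$, all iterates have $e\ge a+\gamma/4$. By (12), all query points have $e\ge(1-8\beta)(a+\gamma/4)\ge a$. ∎

### A.3 Proof of Proposition 6

Fix a smooth $\phi:\mathbb R^2\to[0,1]$ that equals $1$ for $|u|\le1/4$ and $0$ for $|u|\ge1/2$. Let $B\ge1$ bound its first and second derivatives. Fix a smooth convex $\psi$ that vanishes on $[-0.9,0.9]$ and has $\psi''=3$ outside $[-1,1]$.

Set $\nu=c_1/\sqrt T$, $\mu=3B^2\nu^2$ and $\lambda=\mu-\mathrm i\nu$, where $c_1$ is a small absolute constant. With minimizing variables $(x,s)$ and maximizing variable $y$, define
$$f_\pm=\nu xy+\tfrac\mu2(x^2-y^2)+\psi(x)-\psi(y)+10s^2+(1-\cos s)(\cos y-\cos x)\pm\nu\,\phi(x,y)\sin s.$$
The second and third derivatives have norm at most an absolute constant $L_0\ge1$.

**Convexity-concavity.** Let $\chi=1-\cos s\in[0,2]$, so that $\sin^2s\le2\chi$. Considering $|x|\le1$ and $|x|>1$ separately gives $\psi''(x)+\chi\cos x\ge\chi/2$. Also $\nu B|\sin s|\le\chi/4+2B^2\nu^2$. Hence
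$$f_{xx}\ge B^2\nu^2+\chi/4,\qquad-f_{yy}\ge B^2\nu^2+\chi/4.$$
Moreover, $f_{ss}\ge17$ and $f_{xs}^2\le4\chi+2B^2\nu^2\le16f_{xx}$. So $f_\pm$ is convex-concave. It has a saddle point with $u=0$ and $20s\pm\nu\cos s=0$.

**The trajectories agree.** Start at the point $z^0$ with $u=3/4$ and $s=0$, which is within distance $1$ of the saddle point. Where $s=0$ and $1/2\le|u|\le0.9$, both operators equal $(\lambda u,0)$.

For $\eta\in[0,1]$, the EG multipliers $1-\eta\lambda$ and $1-\eta\lambda+\eta^2\lambda^2$ have modulus $1+O(c_1^2/T)$. For small $c_1$, all points of the first $T$ steps therefore stay in this region.

**No point is good for both functions.** Suppose that $\|F_\pm(z)\|\le\nu/20$ for both signs. The mean of the two operators then satisfies the same bound. Its $s$ component has absolute value at least $18|s|$, so $|s|\le\nu/360$ and $\chi\le\nu/20$. Its other components give
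$$|\lambda u+\psi'(x)+\mathrm i\psi'(y)|\le\nu/20+\sqrt2\,\chi\le|\lambda|/4.$$
The map inside the modulus is strongly monotone and equals $\lambda u$ for $|u|\le1/4$. By injectivity, $|u|\le1/4$. But then the $s$ components of $F_+(z)$ and $F_-(z)$ differ by $2\nu\cos s\ge\nu$, a contradiction.

The functions $z\mapsto(LD^2/L_0)f_\pm(z^0+z/D)$ have the stated properties. ∎

## Appendix B. Proofs for Section 4

### B.1 Proof of Lemma 12

Monotonicity gives $\langle g_{t+1}-g_t,h_t\rangle\le0$. Since $z^{t+1}-w^t=g_t-h_t$, the Lipschitz bound gives $\|g_{t+1}-h_t\|\le\frac12\|g_t-h_t\|$. Now (5) follows from the identity
$$\|g_{t+1}\|^2-\|g_t\|^2=\|g_{t+1}-h_t\|^2-\|g_t-h_t\|^2+2\langle g_{t+1}-g_t,h_t\rangle.$$

Next, $\Delta z^{t+1}=\Delta z^t-\Delta h_t$ and $\Delta z^t=\Delta w^t+\Delta g_t$. Hence
$$\|\Delta z^{t+1}\|^2=\|\Delta z^t\|^2-2\langle\Delta h_t,\Delta w^t\rangle-\|\Delta g_t\|^2+\|\Delta h_t-\Delta g_t\|^2.$$
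By (5) and the triangle inequality in $\ell_2$,
$$\sum_t\|\Delta h_t-\Delta g_t\|^2\le\tfrac43\big(\|g_0\|+\|\tilde g_0\|\big)^2.$$
Summing the preceding identity over $t<N$ gives (6). ∎

### B.2 Proof of Proposition 11

We again normalize so that $\eta=1$.

**Item 1.** Apply Lemma 14 with $m=N$, $d=D$, $\epsilon=0$ and $\delta=9DN^{-3/4}$. It shows that the average is $(17DN^{-1/4},17DN^{-3/4})$-close. Lemma 13 then gives $\|F(\hat z)\|\le85DN^{-3/4}$.

**Item 2.** Use two levels, with $\nu_0=1/N$, $\nu_1=c_2/\sqrt N$, $\mu=c_2/N$ and $\lambda_j=\mu-\mathrm i\nu_j$. For small $c_2$ and large $N$, every point of an $N$-step EG run on $u\mapsto\lambda_ju$ has modulus within $0.5\%$ of the initial modulus.

At level $0$, one run followed by averaging multiplies $u_0$ by
$$q=\frac{1-(1-\lambda_0+\lambda_0^2)^N}{N\lambda_0}.$$
As $N\to\infty$ and $c_2\to0$, we have $|q|\to|1-e^{\mathrm i}|\approx0.959$. So we may assume $0.95\le|q|\le0.97$.

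Set $b=6\rho'(102-100|u_0|/|q|^r)$ and $\sigma=c_3|q|^rN^{-3/4}$, and define
$$f=\sum_{j=0}^1\Big(\nu_jx_jy_j+\frac\mu2(x_j^2-y_j^2)\Big)+\frac{\sigma^2}{\nu_1}P_1\Big(\frac{\nu_1x_1}\sigma,\,b\Big).$$
As in (9), the last term has curvature of the wrong sign at most $C\sigma^2/(\nu_1|q|^{2r})$. This is at most $\mu$ for a small absolute $c_3$, so $f$ is convex-concave. Its Hessian has norm $O(N^{-1/2})$, which is below the required Lipschitz constant for large $N$.

Start at $(u_0,u_1)=(1,0)$. The saddle point $(0,-\sigma/\lambda_1)$ is within distance $2$.

Throughout runs $0,\dots,r-1$ we have $|u_0|\ge0.995|q|^{r-1}\ge1.02|q|^r$. So $b=0$, level $0$ is linear, and $u_1$ stays at $0$.

Throughout run $r$ we have $|u_0|\le1.005|q|^r$, so $b=6$. By Lemma 7, level $1$ has operator $\lambda_1u_1+\sigma$ as long as $|\nu_1x_1/\sigma|\le2.4$. Under this linear evolution, $|\lambda_1u_1+\sigma|$ stays within $0.5\%$ of $\sigma$. Hence $|\nu_1x_1/\sigma|\le2.005$, and the evolution remains linear for the whole run.

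Thus $\|F(\hat z)\|\ge0.995\,\sigma$. Translating the starting point to the origin and scaling completes the proof. ∎
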